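# Exact Mismatch Margins for Hyperbolic PDEs with Input Delay and a Markov-Jumping Boundary Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much mismatch is given up when a delay-compensating controller for a 2×2 hyperbolic partial differential equation (PDE) is certified by one Lyapunov functional for all Markov modes. Only the reflection coefficient at the uncontrolled boundary jumps. The controller is any mode-independent bounded linear feedback of the plant and actuator states. For every delay, a common quadratic functional is attainable if and only if the mismatch is below the reciprocal norm of an explicit Volterra operator. For an exponentially unstable nominal plant, this margin becomes exact for pathwise exponential stability as the delay grows, although constant mismatches asymptotically twice as large can be tolerated. If, moreover, the dominant eigenvalue is unique, real and simple, the nominal backstepping kernels reach asymptotically half of the margin. An exact criterion is also given for mean-square stabilization under sufficiently slow switching.

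## I. Introduction

Boundary-controlled hyperbolic PDEs describe transport in channels, pipelines and road networks [2]. Backstepping brings a 2×2 system with known coefficients to rest in finite time [3], and an input delay can be included as one more transport equation [4].

When the coefficients switch, the available stability conditions are mostly sufficient ones. Arbitrary switching is treated in [5]. For Markov jumps, [6], [7] give mean-square results for nominal backstepping under small average mismatch. Constant mismatch under a filtered controller is analyzed in [8]. Zhang, Cao, Yu and Liu [1] combined Markov jumps with an input delay. They obtained pathwise exponential stability for small mismatch from a mode-independent quadratic functional, and noted that mode independence makes their condition conservative. This paper asks how large that loss is when both the functional and the controller kernels are chosen optimally.

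Classical robust control does not settle the question. In finite dimensions, quadratic stabilization under norm-bounded uncertainty is an $H^\infty$ problem [9]. Such problems for delay systems lead to Volterra operator norms [10], [11]. Constant uncertain gains lead to conformal and covering maps [12]–[14]. The small-gain condition is necessary against perturbations with memory [15], but generally not against a memoryless time-varying gain [16]. A long delay makes modulus conditions necessary for a *fixed* system [17]. Here, however, the controller is redesigned for each delay, and against constant gains it beats the small-gain bound asymptotically by a factor of two.

**Contributions.** We consider the model of [1] with jumps in the reflection coefficient only. Let $\varepsilon$ be the mismatch and $\mathcal G_T$ the Volterra operator of Section II. We prove the following thresholds for $\varepsilon\|\mathcal G_T\|$. The limits in the delay $D$ assume an exponentially unstable nominal plant.

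| Requirement | Kernels | Threshold | Range |
|---|---|---|---|
| Pathwise stability | nominal | $1/2$ | $D\to\infty$, one simple real dominant eigenvalue |
| Common quadratic functional | optimized | $1$ | every $D$ |
| Pathwise stability | optimized | $1$ | $D\to\infty$ |
| Stability for all constant mismatches | optimized | $2$ | $D\to\infty$ |
| Mean square, slow jumps, three equally spaced modes | optimized | $\Gamma(1/4)^4/(4\pi^2)$ | $D\to\infty$ |
| Mean square, slow jumps, two modes | optimized | $\infty$ | every $D$ |

The third row is the main result. It shows that a common quadratic functional asymptotically loses nothing for pathwise stability. The other optimized rows combine the classical reductions above with a realization lemma, which keeps the three-kernel controller structure of [1].

Section II states the problem, and Section III describes the attainable closed loops. Section IV proves the thresholds. Section V gives examples, and Section VI concludes.

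## II. Problem statement

For $x\in[0,1]$ and $t\ge0$, consider
$$
\partial_tu+\lambda\partial_xu=\sigma^+v,\qquad \partial_tv-\mu\partial_xv=\sigma^-u,\qquad D\partial_t\eta=\partial_x\eta, \tag{1}
$$
$$
u(0,t)=(\phi_0+\varepsilon\xi(t))v(0,t),\qquad v(1,t)=\eta(0,t),\qquad \eta(1,t)=U(t). \tag{2}
$$
The constants $\lambda,\mu,D,\varepsilon$ are positive, and $\sigma^\pm,\phi_0$ are real. The state $\eta$ represents the delay, so that $v(1,t)=U(t-D)$.

The jump signal is $\xi(t)=a_{\theta(t)}$, where $-1=a_1<\dots<a_r=1$. The Markov chain $\theta$ has rates $\tau_{ij}(t)>0$ for $i\ne j$, with $\sum_{j\neq i}\tau_{ij}(t)\le\tau^\star$. Thus $\phi_0$ is the midpoint of the extreme reflection values, and $\varepsilon$ is the mismatch $\Delta_{\max}$ of [1].

Write $w=(u,v)^\top$, $W=(u,v,\eta)\in\mathcal H=L^2(0,1)^3$, $y(t)=v(0,t)$ and
$$T=D+1/\mu .$$
Throughout, a *controller* is a law
$$
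U(t)=\int_0^1p(1-x)\eta(x,t)\,dx+\int_0^1q(x)w(x,t)\,dx \tag{3}
$$
with real $L^2$ kernels $p$ and $q=(q_1,q_2)$. The nominal backstepping controller of [1] is one example. Let $\mathcal S_a(t)$ be the closed-loop semigroup for constant $\xi=a$. We compare three properties, in which $C_0,\kappa>0$ are deterministic.

- **(Q)** A bounded coercive quadratic form $V$ on $\mathcal H$ satisfies $V(\mathcal S_{a_j}(t)W)\le e^{-\kappa t}V(W)$ for all $j,t,W$.
- **(P)** For all initial states and modes, $\|W(t)\|^2\le C_0e^{-\kappa t}\|W^0\|^2$ almost surely.
- **(M)** There is $\tau_0>0$ such that $\mathbb E\|W(t)\|^2\le C_0e^{-\kappa t}\|W^0\|^2$ for all initial states and modes and all chains with $\tau^\star\le\tau_0$.

The analysis in [1] derives (P) from (Q).

Define
$$
M(s)=\begin{pmatrix}-s/\lambda&\sigma^+/\lambda\\-\sigma^-/\mu&s/\mu\end{pmatrix}=s\Lambda+\Sigma,\qquad E(x,s)=e^{-s/\mu}e^{xM(s)}.
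$$

**Proposition 1.** There is an entire matrix function $K$, real for real arguments, such that
$$
E(x,s)=\operatorname{diag}\big(e^{-s(1/\mu+x/\lambda)},e^{-s(1-x)/\mu}\big)+\int_{(1-x)/\mu}^{1/\mu+x/\lambda}K(x,t)e^{-st}dt. \tag{4}
$$

*Proof.* The term of order $n\ge1$ in the Duhamel series of $e^{xM}$ is the integral of $e^{x_0s\Lambda}\Sigma\cdots\Sigma e^{x_ns\Lambda}$ over the simplex $\sum x_i=x$. Since $\Sigma$ is off-diagonal, each entry of the integrand is a constant of modulus at most $\|\Sigma\|^n$ times $e^{s(l/\mu-(x-l)/\lambda)}$. Here $l$ is the sum of every second $x_i$. It has density $l^i(x-l)^j/(i!j!)$ with $i+j=n-1$. The resulting series of polynomials converges locally uniformly on $\mathbb C^2$, and an affine change of variable gives (4). ∎

Put $\mathbf b=(\phi_0,1)^\top$, $\mathbf e=(1,0)^\top$ and
$$
\chi=(0,1)E(1,s)\mathbf b,\qquad \gamma=-(0,1)E(1,s)\mathbf e,
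$$
$$
P=\int_0^1p(x)e^{-sDx}dx,\qquad Q=\int_0^1q(x)E(x,s)\,dx,
$$
$$
F=(1-P)\chi-e^{-sD}Q\mathbf b,\qquad N=(1-P)\gamma+e^{-sD}Q\mathbf e,\qquad F_a=F-\varepsilon aN. \tag{5}
$$
By (4), the functions $\chi-1$, $\gamma$, $F-1$ and $N$ are Laplace transforms of compactly supported $L^2$ functions.

Now write the first condition in (2) as $u(0,t)=\phi_0y(t)+d(t)$, and regard $d$ as an input. Substitution shows that solutions proportional to $e^{st}$ correspond to amplitudes with $Fy=Nd$. The uncontrolled and controlled transfer functions from $d$ to $y$ are therefore
$$G=\gamma/\chi=\hat g,\qquad H=N/F=\hat h.$$
The impulse responses $g,h$ exist by a Neumann series in $L^1(e^{-\beta t}dt)$ with $\beta$ large. The same argument applies to every power series in $G$ without constant term that converges near zero. Define
$$(\mathcal G_Tf)(t)=\int_0^tg(t-t')f(t')\,dt',\qquad f\in L^2(0,T).$$
The nominal plant is called *unstable* if $\chi$ has a zero with positive real part. A *signal* is a measurable function $\xi$ with $|\xi|\le1$.

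**Lemma 1.** Fix a controller.

(a) For $W^0\in\mathcal H$ and $d\in L^2_{\rm loc}$ there is a unique solution, and
$$\|W(t)\|+\|y\|_{L^2(0,t)}\le Ce^{Ct}\big(\|W^0\|+\|d\|_{L^2(0,t)}\big). \tag{6}$$

(b) If $y^0$ is the output for $d=0$, then
$$y=y^0+h*d,\qquad h=g\ \text{ on }[0,T]. \tag{7}$$
The function $g$ has locally bounded variation.

(c) For every signal, (1)–(3) has a unique solution, and $\|y\|_{L^2(0,t)}\le C_t\|W^0\|$ uniformly in $\xi$. If $\xi_n\to\xi$ weak-*, then $W_n(t)\rightharpoonup W(t)$.

*Proof.* Integration along characteristics gives a fixed-point equation in $C([0,t_0];\mathcal H)$. The couplings contribute $O(t_0)$ to its Lipschitz constant, and the feedback contributes $O(\sqrt{t_0})$. Contraction for small $t_0$ and iteration give (a).

The first identity in (7) follows by Laplace transformation. If $W^0=0$, then $v(1,t)=0$ for $t<D$, and later values of $v(1,\cdot)$ do not reach $x=0$ before time $T$. Hence $h=g$ on $[0,T]$. By (4), the inverse transforms of $\gamma$ and $\chi-1$ have bounded variation. The identity $G=\gamma-(\chi-1)G$ transfers this property locally to $g$.

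The equation $y=y^0+\varepsilon h*(\xi y)$ is a contraction in an exponentially weighted $L^2(0,t)$, uniformly in $\xi$. Convolution by $h$ is compact there. Thus $\xi_n\to\xi$ weak-* makes $(y_n)$ precompact, and uniqueness gives $y_n\to y$. Then $\xi_ny_n\rightharpoonup\xi y$, and (6) completes (c). ∎

Let $\Pi=\{\operatorname{Re}s\ge0\}$. The next proof reduces the PDE to an integral difference equation, in the spirit of [18].

**Lemma 2.** The semigroup $\mathcal S_a$ is exponentially stable if and only if $F_a$ has no zero in $\Pi$.

*Proof.* A zero in $\Pi$ gives a nondecaying exponential solution.

For the converse, solve the first two equations of (1) with $x$ as the evolution variable. For $t\ge1/\lambda$,
$$w(x,t)=E(x,\partial_t)\,w(0,t+1/\mu),\qquad \eta(x,t)=v(1,t+Dx), \tag{8}$$
where each exponential in (4) is read as a delay. Extend $y$ by zero to $t<0$. Inserting (8) into (3) shows that $F_a(\partial_t)y$ vanishes after time $T+1/\lambda$. Its $L^2$ norm is therefore at most $C\|W^0\|$.

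Since $F_a\to1$ at infinity in every right half-plane, $1/F_a$ is bounded on $\operatorname{Re}s\ge-\kappa$ for some $\kappa>0$. Plancherel's theorem gives $\|e^{\kappa t}y\|_{L^2}\le C\|W^0\|$. Finally, (8) gives $\|W(t)\|\le C\|y\|_{L^2(t-1/\lambda,\,t+T)}$. ∎

**Lemma 3.** Under (P), the estimate in (P) holds for every signal. Under (Q), $V(W(t))\le e^{-\kappa t}V(W^0)$ holds for every signal. Property (M) holds if and only if all $\mathcal S_{a_j}$ are exponentially stable. In particular, (Q) ⇒ (P) ⇒ (M).

*Proof.* Fix $W^0$ and $t$. By Lemma 1(c) and weak lower semicontinuity, the signals satisfying either estimate form a weak-* closed set. Step functions with values $\pm1$ are weak-* dense among signals. Under (Q), they satisfy the estimate by concatenation. Under (P), they satisfy it because each of their $L^1(0,t)$-neighborhoods has positive probability.

Suppose $\|\mathcal S_{a_j}(t)\|^2\le C_0e^{-\kappa t}$ for all $j$. The number of jumps before $t$ is dominated by a Poisson variable of mean $\tau^\star t$, so
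$$\mathbb E\|W(t)\|^2\le C_0e^{-(\kappa-\tau^\star(C_0-1))t}\|W^0\|^2.$$
This gives (M). Conversely, no jump occurs before $t$ with probability at least $e^{-\tau^\star t}$. Taking $\tau^\star<\min(\kappa,\tau_0)$ in (M) shows that each $\mathcal S_{a_j}$ is exponentially stable. ∎

## III. Target closed loops

By (7), no controller changes the impulse response before time $T$. We show that, up to uniform approximation of stable transfer functions, this is the only restriction.

Let $\mathcal A$ consist of the functions that are continuous on $\Pi$, holomorphic inside, real on the real axis, and zero at infinity. It carries the supremum norm. Write $f_1\sim f_2$ if $e^{sT}(f_1-f_2)\to0$ at infinity in some right half-plane.

This relation is preserved by bounded factors and by composition with a function holomorphic at the common limit of $f_1,f_2$. If also $f_1-f_2\in\mathcal A$, then $f_1-f_2\in e^{-sT}\mathcal A$. For a Laplace transform $\hat f$, put $[\hat f]_T=\int_0^Tf(t)e^{-st}dt$. Then $[\hat f]_T\in\mathcal A$ and $[\hat f]_T\sim\hat f$. In particular, (7) gives $H\sim G$.

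**Lemma 4.** For real $m\in L^1(0,T)$, the norm of convolution by $m$ on $L^2(0,T)$ equals $\inf\{\|f\|_\infty: f\in\mathcal A,\ f\sim\hat m\}$.

*Proof.* Sarason's theorem [10], for the inner function $e^{-sT}$, states that this norm equals $\min_{Y\in H^\infty}\|\hat m+e^{-sT}Y\|_\infty$. Thus the infimum is at least the norm.

Take a minimizer $f=\hat m+e^{-sT}Y$, made real by symmetrization. The function
$$f_\delta(s)=\hat m(s)+e^{-(s+\delta)T}Y(s+\delta)/(1+\delta s)$$
belongs to $\mathcal A$, and $f_\delta\sim\hat m$. Since $\hat m\in\mathcal A$, the difference $f_\delta(s)-f(s+\delta)/(1+\delta s)$ tends uniformly to zero as $\delta\downarrow0$. ∎

**Lemma 5.** Let $H^*\in\mathcal A$ with $H^*\sim G$. There are controllers (3) for which $F$ has no zero in $\Pi$ and $\|H-H^*\|_\infty$ is arbitrarily small.

*Proof.* Set $F^*=\exp([\log\chi]_T)$ and $N^*=F^*H^*$. Then $|F^*|$ is bounded away from zero on $\Pi$, $F^*\sim\chi$ and $N^*\sim\gamma$. Since $\mathbf b,\mathbf e$ form a basis, there is a row $Y\in\mathcal A^{1\times2}$ with
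$$F^*=\chi-e^{-sT}Y\mathbf b,\qquad N^*=\gamma+e^{-sT}Y\mathbf e.$$
By (5), it suffices to make $1-P$ zero-free on $\Pi$ and $Q/(1-P)$ uniformly close to $e^{-s/\mu}Y$.

Real polynomials in $1/(s+1)$ without constant term are dense in $\mathcal A$. We may therefore assume that $(s+1)^nY$ is a polynomial row of degree less than $n$. The leading coefficient $\Lambda^l$ of $M(s)^l$ is invertible, so there are real rows $c_l$ with
$$(s+1)^nY(s)=\sum_{l<n}c_lM(s)^l .$$
This identity replaces time derivatives by space derivatives.

Choose $\zeta\in C_c^\infty(0,1)$ with integral one, and put $\zeta_\delta(x)=\zeta(x/\delta)/\delta$. For $\delta<\min(1,D/n)$ and $z=\delta(s+1)$, define the kernels by
$$
1-P=\Big(1-\frac{1-e^{-z}}{z}\Big)^n,\qquad q=\Big(\frac\delta2\Big)^n\sum_{l<n}(-1)^l\zeta_\delta^{(l)}c_l .
$$
The function $P$ is the transform of a bounded function supported in $[0,n\delta]\subset[0,D]$, so it comes from an admissible $p$.

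Let $\Theta(z)=2(z-1+e^{-z})/z^2$. For nonzero $z\in\Pi$ we have $|1-e^{-z}|<|z|$. Also $\Theta(0)=1$, and $z\Theta(z)\to2$ at infinity in $\Pi$. Hence $1/|\Theta(z)|\le C(1+|z|)$ on $\Pi$, and $1-P=(z\Theta(z)/2)^n$ is zero-free. Since $\partial_xE=ME$, integration by parts gives
$$
\frac{Q}{1-P}=Y\,\frac{Z_\delta}{\Theta(z)^n},\qquad Z_\delta(s)=\int_0^1\zeta_\delta(x)E(x,s)\,dx .
$$

By (4), $E$ is bounded on $[0,1]\times\Pi$. For large $|s|$ we have $\|M^{-1}\|\le C/|s|$ and $Z_\delta=(-1)^nM^{-n}\int\zeta_\delta^{(n)}E\,dx$. Therefore $\|Z_\delta\|\le C(1+\delta|s|)^{-n}$ on $\Pi$.

Thus $Z_\delta/\Theta(z)^n$ is bounded uniformly in $\delta$. As $\delta\downarrow0$, it converges locally uniformly to $e^{-s/\mu}I$. Since $Y$ vanishes at infinity, $Q/(1-P)\to e^{-s/\mu}Y$ uniformly on $\Pi$. ∎

The last lemma describes $\mathcal G_T$ for long delays. Functions on $(0,\infty)$ are restricted to $(0,T)$ before $\mathcal G_T$ is applied.

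**Lemma 6.** Let the nominal plant be unstable, and let $\omega_0>0$ be the largest real part of a zero of $\chi$. As $T\to\infty$:

(a) $\|\mathcal G_T\|\ge C^{-1}e^{\omega_0T}$. There are unit vectors $f_T$ in a fixed finite-dimensional space $X\subset L^2(0,\infty)$ with $\|\mathcal G_Tf_T\|/\|\mathcal G_T\|\to1$.

(b) If $\varepsilon\|\mathcal G_T\|$ is held fixed, then
$$\sum_{n\ge2}\varepsilon^n\|g^{*n}\|_{L^1(0,T)}\to0,\qquad \sum_{n\ge1}\varepsilon^n\|g^{*n}\|_{L^1(0,T/2)}\to0.$$

(c) If $\omega_0$ is a simple zero and the only zero with that real part, then $|\int_0^Tg|/\|\mathcal G_T\|\to2$ and $\int_0^T|g|/\|\mathcal G_T\|\to2$.

*Proof.* The functions $\chi$ and $\gamma$ have no common zero, because $E(1,s)$ is invertible. Hence the finitely many zeros of $\chi$ in $\Pi$ are poles of $G$. Subtracting the principal parts on $\operatorname{Re}s=\omega_0$ leaves an $H^2$ function on a larger half-plane. Thus $g=g_1+g_2$, where $g_1$ is a nonzero exponential polynomial with exponents on that line, and $e^{-\omega_1t}g_2\in L^1$ for some $0<\omega_1<\omega_0$.

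Put $(\mathcal Rf)(t)=\int_0^\infty g_1(t-t')f(t')\,dt'$, and let $\mathcal R_Tf$ be its restriction to $(0,T)$. Since $g_1\in L^1(-\infty,0)$,
$$\|\mathcal G_T-\mathcal R_T\|=O(e^{\omega_1T}).$$
The operator $\mathcal R$ vanishes on the orthogonal complement of the finite-dimensional space $X=\operatorname{span}\{g_1(t-\cdot):t\in\mathbb R\}$. Its complexified range is the span of the translates of $g_1$, which contains some $e^{s_0t}$ with $\operatorname{Re}s_0=\omega_0$. Hence $\|\mathcal R_T\|\ge C^{-1}e^{\omega_0T}$. A maximizing vector $f_T\in X$ of $\mathcal R_T$ proves (a).

For (b), use $\varepsilon=O(e^{-\omega_0T})$ and $\|g^{*n}\|_{L^1(0,t)}\le e^{\beta t}\|e^{-\beta\cdot}g\|_{L^1}^n$ with $\beta=3\omega_0/2$. The two sums are $O(e^{-\omega_0T/2})$ and $O(e^{-\omega_0T/4})$.

In (c), $g_1=g_*e^{\omega_0t}$ and $\mathcal R_T$ has rank one. Its norm is asymptotic to $|g_*|e^{\omega_0T}/(2\omega_0)$, while both integrals are asymptotic to $|g_*|e^{\omega_0T}/\omega_0$. ∎

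## IV. Lyapunov analysis and exact margins

### A. The mode-independent functional

The following lemma is a boundary-input version of the equivalence in [9]. Its sufficiency part uses Willems' available storage [19].

**Lemma 7.** A controller has (Q) if and only if $F$ has no zero in $\Pi$ and $\varepsilon\|H\|_\infty<1$.

*Proof. Sufficiency.* By Lemma 2, $\mathcal S_0$ is exponentially stable. Applying (6) on unit intervals shows that $(W^0,d)\mapsto(y,W)$ is bounded in the $L^2(0,\infty)$ norms. Choose $\delta>0$ such that $\varepsilon^2\|y\|_{L^2}^2+\delta\|W\|_{L^2}^2\le(1-\delta)\|d\|_{L^2}^2$ whenever $W^0=0$. Then
$$V_0(W^0)=\sup_{d\in L^2}\int_0^\infty\big(\varepsilon^2y^2+\delta\|W\|^2-d^2\big)dt$$
is a uniformly concave quadratic maximization, so $V_0$ is a bounded nonnegative quadratic form. In each mode $|d|\le\varepsilon|y|$. Concatenating inputs therefore gives
$$V_0(W(t))-V_0(W^0)\le-\delta\int_0^t\|W\|^2.$$

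To obtain coercivity, use
$$V_1=\|u\|^2/\lambda+(|\phi_0|+\varepsilon)^2\big(\|v\|^2/\mu+D\|\eta\|^2\big).$$
Integration by parts and $|U|\le C\|W\|$ give $\dot V_1\le C_1\|W\|^2$ in each mode. The integrated inequality extends from classical solutions by density. Thus $V=V_0+\delta V_1/(2C_1)$ satisfies (Q).

*Necessity.* By Lemma 3, the inequality in (Q) holds for every $\mathcal S_a$ with $|a|\le1$. In particular, $F$ is zero-free and $H\in\mathcal A$. Suppose $\varepsilon|H(i\omega)|\ge1$ for some $\omega$. Let $e^{i\omega t}W_*$ be the exponential solution with $d=e^{i\omega t}$. Put $W_\vartheta=\operatorname{Re}(e^{i\vartheta}W_*)$, with boundary values $y_\vartheta,d_\vartheta$, and define
$$
J_1(\vartheta)=\omega\,\partial_\vartheta V(W_\vartheta)+\kappa V(W_\vartheta),\qquad J_2(\vartheta)=\varepsilon^2y_\vartheta^2-d_\vartheta^2 .
$$
Both functions have the form $c_0+c_1\cos(2\vartheta+c_2)$. The mean of $J_1$ is positive, so $J_1>0$ on more than half of the circle. The mean of $J_2$ is nonnegative, so $J_2\ge0$ on at least half.

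Choose $\vartheta$ satisfying both inequalities. Then $d_\vartheta=\varepsilon ay_\vartheta$ for some $|a|\le1$. Hence $W_\vartheta$ lies in the domain of the generator of $\mathcal S_a$, which maps it to $\omega\partial_\vartheta W_\vartheta$. Differentiating the Lyapunov inequality at $t=0$ gives $J_1(\vartheta)\le0$, a contradiction. ∎

**Theorem 1.** For every $D>0$, some controller (3) has (Q) if and only if $\varepsilon\|\mathcal G_T\|<1$.

*Proof.* Under (Q), Lemmas 4 and 7 give $\varepsilon\|\mathcal G_T\|\le\varepsilon\|H\|_\infty<1$. Conversely, Lemma 4 provides $H^*\in\mathcal A$ with $H^*\sim G$ and $\varepsilon\|H^*\|_\infty<1$. Now apply Lemmas 5 and 7. ∎

**Theorem 2.** Let $\phi_0\ne0$, as required in [1]. The nominal backstepping controller has (Q) if $\varepsilon\int_0^T|g|<1$. It has none of (Q), (P), (M) if $\varepsilon|\int_0^Tg|\ge1$. For an unstable nominal plant satisfying the hypothesis of Lemma 6(c), its threshold for $\varepsilon\|\mathcal G_T\|$ therefore tends to $1/2$ as $D\to\infty$.

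*Proof.* By [1, Proposition 2 and its proof], every nominal closed-loop solution satisfies $y(t)=0$ for $t\ge T$ and $W(t)=0$ for $t\ge T+1/\lambda$. So $F$ is zero-free in $\Pi$. Applying the first property after inputs of arbitrarily short duration gives $h=0$ beyond $T$. Hence $H=[G]_T$, and Lemma 7 proves the first claim.

In the second case, $\varepsilon|H(0)|\geq1$, and $H(s)\to0$ along the positive axis. So $F_1$ or $F_{-1}$ has a zero in $[0,\infty)$, and Lemmas 2 and 3 apply. Lemma 6(c) gives the limit. ∎

### B. Constant mismatch and slow switching

Let $\mathsf A$ be compact, with $\{\pm1\}\subset\mathsf A\subset[-1,1]$. A controller *stabilizes $\mathsf A$* if $\mathcal S_a$ is exponentially stable for each $a\in\mathsf A$. For $\mathsf A=\{a_1,\dots,a_r\}$, this is (M).

If $\mathsf A$ has at least three points, put $\mathcal O=\widehat{\mathbb C}\setminus\{1/a:a\in\mathsf A\}$, with $1/0=\infty$. Let $\Phi$ be the universal covering map from the unit disc onto $\mathcal O$, normalized by $\Phi(0)=0$ and $R_{\mathsf A}:=\Phi'(0)>0$. By uniqueness, $\Phi$ commutes with conjugation. Since $\mathcal O$ contains the unit disc, the inverse branch $\Psi(z)=\sum_{n\ge1}\Psi_nz^n$ has $|\Psi_n|\le1$. The series $\Psi(\varepsilon\mathcal G_T)$ converges by the weighted $L^1$ argument of Section II.

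**Theorem 3.**

(a) If $\mathsf A=\{\pm1\}$, some controller (3) stabilizes $\mathsf A$, for every $\varepsilon$ and $D$.

(b) Otherwise, such a controller exists if and only if $\|\Psi(\varepsilon\mathcal G_T)\|<1$.

(c) In case (b), let the nominal plant be unstable and fix $c=\varepsilon\|\mathcal G_T\|$. For all large $D$, such a controller exists if $c<R_{\mathsf A}$, and none exists if $c>R_{\mathsf A}$.

*Proof.* For the constructions, apply Lemma 5 with $\phi_0-\varepsilon$ in place of $\phi_0$. The transfer functions become $G_-=G/(1+\varepsilon G)$ and $H_-=N/F_{-1}$, and
$$F_a=F_{-1}\big(1-(a+1)\varepsilon H_-\big).$$
By compactness of $\mathsf A\times(\Pi\cup\{\infty\})$, it suffices to find $H^*\in\mathcal A$ with $H^*\sim G_-$ such that $1-(a+1)\varepsilon H^*$ is zero-free for all $a\in\mathsf A$.

For (a), take $1-2\varepsilon H^*=\exp([\log(1-2\varepsilon G_-)]_T)$.

For sufficiency in (b), Lemma 4 gives $B\in\mathcal A$ with $\|B\|_\infty<1$ and $B\sim\Psi(\varepsilon G)$. Put $J=\Phi\circ B$ and $\varepsilon H^*=J/(1+J)$. Since $J$ takes values in $\mathcal O$, we have $H^*\in\mathcal A$, and
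$$1-(a+1)\varepsilon H^*=(1-aJ)/(1+J)$$
is zero-free. Also $J\sim\varepsilon G$, so $H^*\sim G_-$.

Conversely, suppose that all $F_a$, $a\in\mathsf A$, are zero-free. Then $\varepsilon H$ maps the compact simply connected set $\Pi\cup\{\infty\}$ into $\mathcal O$. Its lift $B$ with $B(\infty)=0$ belongs to $\mathcal A$, has norm less than one, and satisfies $B\sim\Psi(\varepsilon G)$. Lemma 4 proves necessity.

Finally, $\Psi_1=1/R_{\mathsf A}$, so Lemma 6(b) gives $\|\Psi(\varepsilon\mathcal G_T)\|\to c/R_{\mathsf A}$. ∎

**Remark 1.** For $\mathsf A=[-1,1]$, the map is $\Phi(z)=2z/(1+z^2)$, so $R_{\mathsf A}=2$. For $\mathsf A=\{-1,0,1\}$, it is $\Phi(z)=1-2\lambda_{\rm mod}\big(i\frac{1+z}{1-z}\big)$, where $\lambda_{\rm mod}$ is the elliptic modular function. The classical value $|\lambda_{\rm mod}'(i)|=\Gamma(1/4)^4/(16\pi^2)$ gives $R_{\mathsf A}=\Gamma(1/4)^4/(4\pi^2)\approx4.377$.

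### C. Pathwise stability

Constant signals bound the long-delay threshold for (P) only by $2$. To reach $1$, we test the closed loop with a random signal whose dependence range is long but fixed. The second-moment calculation is related to the white-noise criteria of [20].

**Theorem 4.** Let the nominal plant be unstable, and let $c>1$. For all sufficiently large $D$, no controller (3) has (P) when $\varepsilon\|\mathcal G_T\|\ge c$. Consequently, the ratio of the optimal mismatch margins for (P) and (Q) tends to one as $D\to\infty$.

*Proof.* Suppose that a controller has (P). By Lemma 3, its estimate holds for all signals, so we may decrease $\varepsilon$ until $\varepsilon\|\mathcal G_T\|=c$. Then $\varepsilon\to0$ as $D\to\infty$. Fix $\alpha>0$ and $c'$ with $1<c'<e^{-\alpha}c$. Below, constants $C$ are independent of $D$ and of the controller, and $o(1)$ terms are uniform in the controller.

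*Step 1: A bound for all admissible controllers.* Let $\Psi$ correspond to $\mathsf A=[-1,1]$. The controller stabilizes this set. By the proof of Theorem 3,
$$\varepsilon H=\frac{2B}{1+B^2},\qquad B\in\mathcal A,\quad \|B\|_\infty<1,\quad B\sim\Psi(\varepsilon G).$$
Hence $B=B_0+e^{-sT/2}B_1$, where $B_0=[\Psi(\varepsilon G)]_{T/2}$ and $B_1\in\mathcal A$. Lemma 6(b) gives $\|B_0\|_\infty=o(1)$, and the maximum principle gives $\|B_1\|_\infty\le1+o(1)$. Thus $|B|\le e^{-\alpha/2}+o(1)$ on $\operatorname{Re}s=\alpha/T$.

Put $k(t)=\varepsilon e^{-\alpha t/T}h(t)$, which is integrable because $H\in H^2$. From now on, hats denote Fourier transforms, and functions on $(0,\infty)$ are extended by zero. For large $D$ we have shown that
$$\|\hat k\|_\infty\le C_\alpha:=2/(1-e^{-\alpha/2}). \tag{9}$$
Let $f=e^{-\alpha t/T}f_T$, with $f_T$ from Lemma 6(a). These functions lie in a fixed compact subset of the unit ball of $L^2$. By (7),
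$$\|k*f\|_{L^2}\ge e^{-\alpha}c-o(1). \tag{10}$$

*Step 2: The test signal.* Take a Poisson process on $\mathbb R$ of intensity $\nu$, and give its points independent fair signs. Put $\ell=\nu^{-2}$. Let $\xi(t)$ be the sign of the last point in $(t-\ell,t]$, or zero if there is none. This signal is stationary and centered, with covariance
$$\rho(t)=\big(e^{-\nu|t|}-e^{-\nu\ell}\big)_+ .$$
Its spectral density $\psi=\hat\rho/(2\pi)$ is
$$
\psi(\omega)=\frac{\nu}{\pi(\nu^2+\omega^2)}\Big[1-e^{-\nu\ell}\Big(\cos\omega\ell+\frac{\nu\sin\omega\ell}{\omega}\Big)\Big].
$$
Since $e^{-\nu\ell}(1+\nu\ell)<1$, the function $\psi$ lies between two positive multiples of $(1+\omega^2)^{-1}$. Also $\rho\to1$ pointwise as $\nu\to0$.

Split $k=k_1+k_2$, with $k_1=k\mathbf 1_{[0,2\ell]}$. For fixed $\nu$ and $T\geq2\ell$, Lemma 1(b) gives
$$\|k_1\|_{L^1}\le C\varepsilon,\qquad |\hat k_1(\omega)|^2\le C\varepsilon^2/(1+\omega^2). \tag{11}$$

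*Step 3: A positive frequency weight.* Put $b=|\hat k_2|\mathbf 1_{[-\bar\omega,\bar\omega]}$, and let $\mathcal N$ be convolution by $\psi$ on $L^2(\mathbb R)$. Then $\mathcal N\ge0$, and $\mathcal N^{1/2}\hat f$ is the Fourier transform of $\sqrt\rho\,f$. By (9)–(11), the number $L=\|b\,\mathcal N^{1/2}\|$ satisfies
$$
L\ge e^{-\alpha}c-o(1)-(C_\alpha+1)\Big(\|(1-\sqrt\rho)f\|_{L^2}+\|\hat f\|_{L^2(|\omega|>\bar\omega)}\Big).
$$
By compactness, the last two norms are uniformly small when $\nu$ is small and $\bar\omega$ is large. Fix $\nu$ and $\bar\omega$, independently of $D$ and of the controller, so that $L\ge c'$ for all large $D$.

The operator $b\mathcal Nb$ is compact, self-adjoint and nonnegative, with norm $L^2$. Its integral kernel is nonnegative. Taking the modulus of a maximizer of the Rayleigh quotient therefore gives an eigenfunction $\varphi\ge0$ for $L^2$. Normalize $m=b\varphi$ to have integral one, and put $m'=\psi*m$. Then
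$$b^2m'=L^2m,\qquad m'(\omega)\ge\frac{1}{C(1+\omega^2)},\qquad m\le C. \tag{12}$$
The lower bound holds because $m$ is a probability density on $[-\bar\omega,\bar\omega]$. The upper bound follows from the identity, since $b\le C_\alpha+1$, $m'\le\sup\psi$ and $L>1$.

*Step 4: Second moments.* Choose $W^0$ with $y^0\ne0$, for instance $W^0=(0,1,0)$, and apply the signal of Step 2. Lemmas 1(c) and 3 bound $\|y\|_{L^2(0,\infty)}$ by a deterministic finite number. Hence $z=e^{-\alpha t/T}y$ has finite second moments in $L^1\cap L^2$. By (7), $z=z_1+z_2$, where
$$z_1=k_1*(\xi z),\qquad z_2=e^{-\alpha t/T}y^0+k_2*(\xi z).$$

The value $z_2(t)$ depends only on the marked points up to time $t-2\ell$. Therefore
$$\mathbb E[\xi z_2]=0,\qquad \mathbb E[\xi(t)z_2(t)\xi(t')z_2(t')]=\rho(t-t')\,\mathbb E[z_2(t)z_2(t')]. \tag{13}$$
To check the second identity, let $t'\le t$. If $t-t'\ge\ell$, then $\xi(t)$ is independent of the other three factors, and both sides vanish. If $t-t'<\ell$, the pair $(\xi(t),\xi(t'))$ is independent of $(z_2(t),z_2(t'))$.

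For a bounded weight $n\ge0$ and a random function $Z$, write $\|Z\|_{(n)}^2=\mathbb E\int n|\hat Z|^2d\omega$. Fourier transformation of (13) gives
$$\|\xi z_2\|_{(n)}=\|z_2\|_{(\psi*n)}. \tag{14}$$
By (11) and (12), $\psi*|\hat k_1|^2\le C\varepsilon^2m'$. Using $z_1=k_1*(\xi z_2)+k_1*(\xi z_1)$, we obtain $\|z_1\|_{(1)}\le C\varepsilon\|z_2\|_{(m')}+C\varepsilon\|z_1\|_{(1)}$. For large $D$, it follows that
$$\|z_1\|_{(1)}\le C\varepsilon\|z_2\|_{(m')}. \tag{15}$$
In particular, $\|z_2\|_{(m')}>0$. Otherwise $z=0$, which would force $y^0=0$.

Now $\xi z_2$ is centered, centering does not increase these norms, and $k_2*(\xi z-\mathbb E[\xi z])=z_2-\mathbb Ez_2$. Thus (12), (14) and (15) give
$$
\begin{aligned}
\|z_2\|_{(m')}=\|\xi z_2\|_{(m)}&\le\|\xi z-\mathbb E[\xi z]\|_{(m)}+\|\xi z_1\|_{(m)}\\
&\le L^{-1}\|z_2-\mathbb Ez_2\|_{(m')}+C\|z_1\|_{(1)}\\
&\le(1/c'+C\varepsilon)\|z_2\|_{(m')}.
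\end{aligned}
$$
This is impossible for large $D$. The statement about the ratio follows from Theorem 1 and (Q) ⇒ (P). ∎

**Remark 2.** The sufficient condition in [1] covers jumps in five coefficients, whereas the present results are exact for one. Reflection jumps are admissible in [1], so Theorem 2 also limits that setting. A condition $\Delta_{\max}<\varepsilon^\star$ that guarantees (P) for all mode sets under the nominal controller must have $\varepsilon^\star|\int_0^Tg|\le1$. No refinement of the Lyapunov analysis can pass this bound without changing the kernels.

## V. Examples

Suppose that $\sigma^+\ge0$ and $\sigma^-,\phi_0>0$. Iteration along characteristics gives $g\ge0$. By Theorem 2, the nominal margin is then exactly $1/\int_0^Tg$ for every delay.

If such a plant is unstable, Lemma 6(c) applies. Indeed, $G=G_0/(1-\phi_0G_0)$, where $G_0$ is the meromorphic transfer function for zero reflection and has a nonzero nonnegative impulse response. A finite abscissa of convergence of $G_0$ is a pole, by Landau's theorem on transforms of nonnegative functions. Hence $G_0$ decreases from $+\infty$ to $0$ on its real interval of convergence, and $\phi_0G_0=1$ has a simple root there. This root is strictly dominant, because $|G_0(s)|<G_0(\operatorname{Re}s)$ for nonreal $s$.

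*A finite delay.* Take $\lambda=\mu=\phi_0=1$, $\sigma^+=0$, $\sigma^-=2$ and $D=1$. Then $\gamma=(1-e^{-2s})/s$, $\chi=1-\gamma$, $T=2$, and $g(t)=e^t$ on $[0,2]$. The nominal controller has (P) exactly for
$$\varepsilon<1/(e^2-1)\approx0.157 .$$
The number $\|\mathcal G_2\|^{-2}$ is the minimum of $\int_0^2(f'-f)^2/\int_0^2f^2$ subject to $f(0)=0$. The minimizer is $\sinh\beta t$, where $\beta=\tanh2\beta\approx0.9575$. By Theorem 1, redesigned kernels admit a common quadratic functional exactly for
$$\varepsilon<\sqrt{1-\beta^2}\approx0.288 .$$
The ratio of the two margins is already about $1.84$.

*The nominal plant of [1].* For $\lambda=\mu=\sigma^\pm=\phi_0=1$, we have $\chi(0)=\cos1-\sin1<0$, so the plant is unstable. Let only the reflection jump, among the values $1-\varepsilon$, $1$ and $1+\varepsilon$. As $D\to\infty$, the threshold for $\varepsilon\|\mathcal G_T\|$ is $1/2$ for the nominal kernels. With optimized kernels, it is $1$ for both (Q) and (P), and about $4.377$ for (M).

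## VI. Conclusion

For jumps in the boundary reflection and feedback laws of the form (3), the exact margin of a common quadratic Lyapunov functional is $1/\|\mathcal G_{D+1/\mu}\|$. For unstable nominal plants, this is asymptotically the optimal pathwise margin as the delay grows. The long-delay losses come from using the nominal kernels and from requiring a pathwise estimate. Exact margins for jumps in the speeds and in-domain couplings, for mean-square stability at a fixed switching rate, and for mode-dependent or nonlinear controllers are left for future work.
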